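\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\hx}{\hat x}
\newcommand{\hy}{\hat y}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{A Balayage Law for the Spurious Peaks of\\ Entropic Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

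\begin{document}
\maketitle

\begin{abstract}
We prove that entropic least squares, the maximum entropy method of analytic
continuation, cannot recover a continuous spectrum in the presence of an isolated sharp
line. Once the reconstruction is weakly close to the truth, its $L^1$ error on each
interval of the continuum is bounded below by a positive constant. The constant is
uniform in the number of samples, the regularization parameter and the smooth prior,
and the bound holds for exact data. It covers the Laplace, periodic Laplace and
Matsubara kernels. For a continuum on one band we find the limiting reconstruction.
Each line becomes a Gaussian of explicit width. The continuum becomes a train of peaks
whose amplitude is determined, through a Bessel function, by the balayage of the lines
onto the band. Better data make these peaks more numerous but no smaller. One inequality
constraint on the dual function removes them.
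\end{abstract}

\section{Introduction}

The maximum entropy method is a standard way to turn imaginary-time correlation
functions into spectra, both in condensed matter~\cite{JG} and in lattice field
theory~\cite{AHN}. Its appeal rests on the principle that it adds no structure beyond
what the data require~\cite{SJ}. In practice its output often oscillates where the
spectrum should be smooth, and the user must decide which peaks are real. One would
hope that false peaks fade as the data improve. We show that they persist for a basic
class of spectra.

Let $W$ be a compact interval, $\cY$ a real Hilbert space, and $K\colon W\to\cY$ a
continuous kernel. Write $A\mu=\int K\,d\mu$ and $(A^*y)(s)=\ip{y,K(s)}$, and identify
densities with measures. Given data $b\in\cY$, a continuous prior $q>0$ and
$\lambda\ge0$, the reconstruction $\hx$ solves
\begin{equation}\label{eq:P}
 \min_{0\le x\in L^1(W)}\ \frac1{2\lambda}\norm{Ax-b}^2+D(x\|q),
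 \qquad D(x\|q):=\int_W\Bigl(x\log\frac xq-x+q\Bigr)ds .
\end{equation}
For $\lambda=0$ the first term stands for the constraint $Ax=b$. Barnfield, Burke,
Friedlander and Hoheisel~\cite{BBFH} give a Newton method for the discretization
of~\eqref{eq:P}. On a fixed grid they also prove that the solution is locally Lipschitz
in the data and that, at fixed mass, it has a limit as $\lambda\downarrow0$. This leaves
the question of how the reconstruction compares with the spectrum that produced the
data when the grid is not the limiting factor.

We answer it for spectra made of isolated \emph{lines} and a \emph{continuum},
\begin{equation}\label{eq:mu}
 \mu=\sum_{j=1}^{\ell}w_j\delta_{s_j}+x_c(s)\,ds,\qquad \ell\ge1,\quad w_j>0,\quad
 s_j\notin\supp x_c .
\end{equation}
A stable particle below a scattering threshold has a spectrum of this form. No density
can converge in norm to a line. The question is whether $\hx$ converges to $x_c$ away
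from the lines. It does not, on any interval that carries part of the continuum,
however smooth $x_c$ is and however wide the gap.

\paragraph{Contributions.}
The usual kernels of analytic continuation share a resolvent identity, which gives an
exact relation between the dual solution and the reconstruction error
(Section~\ref{sec:kernels}). Estimates near a line (Section~\ref{sec:bounds}) then lead
to the uniform error bound of Theorem~\ref{thm:fail}. Theorem~\ref{thm:law} identifies
the limiting reconstruction for one band, both for the moment problem and for the
regularized Laplace transform. Section~\ref{sec:cap} gives a modification that recovers
$x_c$ from the same data, so the failure lies in the method and not in the data.

\subsection{Dual formulation}

The dual of~\eqref{eq:P} is to minimize
\[
 \Psi(y):=\int_W q\,e^{A^*y}\,ds-\ip{b,y}+\frac\lambda2\norm y^2 .
\]
For every density $x$ with $D(x\|q)<\infty$, expanding the definition of $D$ gives
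\begin{equation}\label{eq:expand}
 \Psi(y)=D(x\|qe^{A^*y})+\ip{Ax-b,y}+\frac\lambda2\norm y^2+\int_Wq-D(x\|q).
\end{equation}
The following fact is classical; see~\cite{DHLN} and \cite[Section~1.1]{BBFH}.

\begin{proposition}[Primal--dual relations]\label{prop:dual}
Suppose that $\lambda>0$. Alternatively, suppose that $\lambda=0$, $\dim\cY<\infty$,
$b=A\mu$, and no nonzero function $A^*y$ vanishes on $\supp\mu$. Then $\Psi$ has a
minimizer $\hy$, problem~\eqref{eq:P} has a unique solution $\hx$, and
\begin{equation}\label{eq:kkt}
 \hx=q\,e^{A^*\hy},\qquad A\hx+\lambda\hy=b .
\end{equation}
\end{proposition}

\begin{proof}
For $\lambda>0$, $\Psi$ is continuous and strongly convex. For $\lambda=0$ it is a
convex function of $f=A^*y$ on a finite-dimensional space. It tends to infinity along
every ray of that space, because a nonzero $f$ is either positive somewhere or has
$\int f\,d\mu<0$. In both cases a minimizer exists, and $\nabla\Psi(\hy)=0$
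is~\eqref{eq:kkt}. By~\eqref{eq:expand}, the objective of~\eqref{eq:P} differs by a
constant from $D(x\|\hx)+\frac1{2\lambda}\norm{A(x-\hx)}^2$.
\end{proof}

\subsection{Line broadening and the balayage law}

The mechanism can be described informally. A Gaussian of weight $w$ and width $\sigma$
contributes $w\log(1/\sigma)+O(1)$ to $D(x\|q)$. Doubling its width saves $w\log2$, no
matter how narrow it is. The added variance can be hidden from the data by an
oscillation of the continuum at the highest frequency that the data resolve. Better
data reduce the variance that a given oscillation can hide, but not the saving from
doubling the width. The optimal amplitude therefore does not decrease.

The outcome is simplest when the data are the exact moments of degree at most $2n$ and
the continuum fills $[-1,1]$. Put $s=\cos\theta$, and let $I_0,I_1$ be the modified
Bessel functions. Up to an error that vanishes in $L^1$, the reconstruction on the band
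is
\begin{equation}\label{eq:intro}
 x_c\,\frac{e^{-a\cos(2n\theta+\alpha)}}{I_0(a)},\qquad\text{where}\quad
 x_c\,\frac{aI_1(a)}{I_0(a)}
 =\frac12\sum_j\frac{w_j\sqrt{s_j^2-1}}{\pi|s_j-s|\sqrt{1-s^2}} .
\end{equation}
The amplitude $a(s)$ and the phase $\alpha(s)$ depend on neither $n$ nor $q$. The sum is
the balayage of the lines: each weight $w_j$ is spread over the band according to the
point where planar Brownian motion from $s_j$ first hits it.

\subsection{Related work}

Earlier results on convergence differ in the topology they use. Weak convergence of
maximum entropy approximations goes back to Mead and Papanicolaou~\cite{MP}. Borwein
and Lewis~\cite{BL91} proved $L^1$ convergence for exact moments, and
Eggermont~\cite{Egg} treated the regularized problem. Rates are due to Barron and
Sheu~\cite{BS} and to Engl and Landl~\cite{EL}. These norm results require the whole
spectrum to have finite entropy. Theorem~\ref{thm:fail} shows that they cannot be
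localized to the part that does. Donoho, Johnstone, Hoch and Stern~\cite{DJHS} explain
the super-resolution of nearly black objects. Recent work studies the conditioning of
the discrete Laplace transform~\cite{HCDH} and bounds for smeared spectra~\cite{JS}.

Ripples caused by sharp features have long been observed in imaging~\cite{NN}.
Sandvik~\cite{San} and Shao and Sandvik~\cite{SS} attribute similar distortions in
analytic continuation to entropic broadening of sharp features, on numerical and
heuristic grounds. Theirs is the closest earlier account of the mechanism. We know of no
earlier proof that the ripples survive the noiseless limit, and of no formula for them.

Several tools are borrowed. The divided-difference identity of
Section~\ref{sec:kernels} is modeled on the relation between orthogonal polynomials and
functions of the second kind, and on the loop equations of random matrix
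theory~\cite{Joh}. Theorem~\ref{thm:fail} ends with the Khinchin--Ostrowski argument.
The function $G$ of Section~\ref{sec:law} is a Szeg\H{o} function of the kind used by
Widom~\cite{Wid} and, with point masses, by Peherstorfer and Yuditskii~\cite{PY}.

\section{Kernels with a resolvent identity}\label{sec:kernels}

This section fixes the class of problems and derives the identity on which the lower
bound rests. Fix $W$ and $\kappa\ge1$, and let
$\cN:=\{z\in\mathbb C:\dist(z,W)<1/\kappa\}$. The inner product of $\cY$ is extended
bilinearly to its complexification.

\begin{definition}[Admissible instance]\label{def:adm}
An instance $(K,q,\mu,b,\lambda)$ is \emph{admissible} if the following hold.
\begin{enumerate}[(i),itemsep=1pt]
\item $K=\gamma k$, where $\gamma$ is scalar and $k$ extends analytically to $\cN$. For
each $z\in\cN$ there is an operator $B(z)$ with $\norm{B(z)}\le\kappa$ and
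\begin{equation}\label{eq:res}
 k(z)-k(s)=(z-s)B(z)k(s)\qquad(s\in W).
\end{equation}
\item $\gamma$ and $q$ are positive and $C^1$. The functions $\log\gamma$, $\log q$ and
their derivatives are bounded in absolute value by $\kappa$.
\item $\mu$ has the form~\eqref{eq:mu}, with $x_c\ne0$, $\mu(W)\le\kappa$,
$w_j\ge1/\kappa$ and $\int x_c\log^+x_c\le\kappa$. Each $s_j$ is at distance at least
$1/\kappa$ from $\partial W$ and from the rest of $\supp\mu$.
\item $\lambda\ge0$ and $\norm{b-A\mu}\le\kappa\sqrt\lambda$. If $\lambda=0$, then
$\dim\cY<\infty$.
\end{enumerate}
\end{definition}

The continuum need not be smooth and may have any number of bands. Condition~(iv) is
weaker than the usual requirement $\norm{b-A\mu}^2/\lambda\to0$ of regularization
theory. For exact data it holds at every $\lambda$.

Identity~\eqref{eq:res} holds with $B(z)=-(z-Z)^{-1}$ whenever $k(s)=(s-Z)^{-1}v$ for
an operator $Z$ and a vector $v$. Problem~\eqref{eq:P} and the $L^1$ norm are invariant
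under a smooth change of the spectral variable, so we may choose that variable to suit
the kernel.

\begin{example}[Standard kernels]\label{ex:kernels}
Let the frequency $\omega$ range over a compact interval, contained in $(0,\infty)$ in
cases (a) and (c).
\begin{enumerate}[(a),itemsep=2pt]
\item \emph{Laplace.} Let $K_i=e^{-i\Delta\omega}$ for $0\le i<m\le\infty$, and put
$s=e^{-\Delta\omega}$. Then $K=(s^i)_i=(1-sZ)^{-1}\mathbf e_0$, where $Z$ is the shift.
So~\eqref{eq:res} holds with $\gamma=1$ and $B(z)=Z(1-zZ)^{-1}$, uniformly in $m$. The
case $\lambda=0$ is the power moment problem.
\item \emph{Matsubara.} Let $K$ consist of the real and imaginary parts of
$c_l/(\omega-\mathrm i\nu_l)$, for any finite set of real $\nu_l$ with
$|\nu_l|\ge\nu_*>0$ and any weights $c_l$. Take $s=\omega$, $\gamma=1$, and let $Z$ be
multiplication by $(\mathrm i\nu_l)_l$, viewed as a real skew-symmetric operator.
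\item \emph{Periodic Laplace.} Let $K_i=e^{-t_i\omega}+e^{-(\beta-t_i)\omega}$, the
kernel of~\cite{BBFH}, with $t_i=i\Delta$ for $0\le i\le m$ and $\beta=m\Delta$. Put
\[
 s=2(\cosh\Delta\omega-1)/\Delta^2,\qquad
 \gamma=\Delta^{-1}\sinh(\Delta\omega)\,(1-e^{-\beta\omega}).
\]
Let $(Zv)_i=(v_{i+1}-2v_i+v_{i-1})/\Delta^2$, with $v_{-1}:=v_1$ and
$v_{m+1}:=v_{m-1}$. Direct substitution gives
$(s-Z)K=2\Delta^{-1}\gamma\,(\mathbf e_0+\mathbf e_m)$. The operator $Z$ is self-adjoint
and negative semidefinite for the trapezoidal inner product. Hence the conditions on
$K$ hold uniformly for $\Delta\le1\le\beta$, after an affine normalization of $W$.
\end{enumerate}
\end{example}

For an admissible instance, define
\[
 r(z):=\ip{\hy,k(z)},\qquad f:=\gamma r=\log(\hx/q),\qquad
 \nu:=\gamma\,(\hx-\mu),\qquad \rho:=r\nu=f\,(\hx-\mu).
\]
Write $\cC\nu(z):=\int(z-s)^{-1}d\nu(s)$ for the Cauchy transform. In
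Sections~\ref{sec:kernels}--\ref{sec:fail}, the positive constants $c$ and $C$ depend
only on $W$ and $\kappa$.

\begin{lemma}[Product identity]\label{lem:product}
The function $T(z):=\int\frac{r(z)-r(s)}{z-s}\,d\nu(s)$ is analytic in $\cN$, and
\begin{gather}
 r\,\cC\nu=\cC\rho+T\ \text{ in }\cN\setminus W,\qquad
 |T|\le C(1+\lambda\norm\hy^2)\ \text{ in }\cN,\label{eq:product}\\
 \rho(W)+\tfrac12\lambda\norm\hy^2\le C.\label{eq:total}
\end{gather}
\end{lemma}

\begin{proof}
Analyticity and the first identity follow from the definition of $T$. Put
$\xi=b-A\mu$. By~\eqref{eq:kkt}, $\int k\,d\nu=\xi-\lambda\hy$. Hence
$\rho(W)=\ip{\hy,\xi-\lambda\hy}$, and~\eqref{eq:res} gives
$T(z)=\ip{\hy,B(z)(\xi-\lambda\hy)}$ for $z\notin W$. Both bounds follow from
$\norm\xi\norm\hy\le\frac12\kappa^2+\frac12\lambda\norm\hy^2$ and the continuity of $T$.
\end{proof}

\section{Bounds near a line}\label{sec:bounds}

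The lower bound requires knowing how much mass the signed measure $\rho$ places at each
line. Lemma~\ref{lem:growth} controls all quantities by one growth parameter $L$.
Lemma~\ref{lem:conc} shows that each reconstructed line has width exponentially small in
$L$. Lemma~\ref{lem:charge} then evaluates the mass.

\paragraph{Standing setup.}
Let $\norm{\eta}_{\rm w}:=\sup\{\int\varphi\,d\eta:|\varphi|\le1,\ |\varphi'|\le1\}$.
This norm metrizes weak convergence of nonnegative measures on $W$. Consider a sequence
of admissible instances with $\norm{\hx-\mu}_{\rm w}\to0$. We suppress the index, and
all claims refer to sufficiently late members of the sequence. In particular
$\int\hx\le C$. Fix an ellipse $\Gamma\subset\cN$ that surrounds $W$, and put
\[
 L:=1+\fint_\Gamma\log^+|r(z)|\,|dz|,\qquad p_j(s):=1-(s-s_j)^2/|W|^2 .
\]
Note that $0\le p_j\le1$ on $W$.

\begin{lemma}[Growth bounds]\label{lem:growth}
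We have $|r|\le e^{CL}$ on a fixed complex neighborhood of $W$, and $f\le CL$ on $W$.
Moreover $L\to\infty$ and
\begin{equation}\label{eq:crude}
 |\rho|(W)+\lambda\norm\hy^2\le CL .
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from the subharmonicity of $\log^+|r|$. It implies
$|f'|\le e^{CL}$ on $W$, so $f\ge\max f-1$ on an interval of length $e^{-CL}$. Since
$\int qe^f\le C$, we obtain $\max f\le CL$. Uniformly bounded densities cannot approach
an atom weakly, so $L\to\infty$.

Next, $f\hx=qfe^f\ge-q$ and $f\mu\le CL\mu$. The negative part of $\rho$ therefore has
mass at most $CL$. Now $|\rho|(W)=\rho(W)+2\rho^-(W)$, and~\eqref{eq:total}
gives~\eqref{eq:crude}.
\end{proof}

\begin{lemma}[Exponential concentration]\label{lem:conc}
There are constants $c>0$ and $\delta\in(0,1/(3\kappa))$ such that, with
$U_j:=[s_j-\delta,s_j+\delta]$ and $\sigma:=e^{-cL}$,
\begin{equation}\label{eq:conc}
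 \int_{U_j}|s-s_j|\,(1+|f|)\,\hx\,ds\le\sigma\qquad(1\le j\le\ell).
\end{equation}
\end{lemma}

\begin{proof}
On $\Gamma$ we have $|\cC\nu|\le C$. We also have $|r\,\cC\nu|\le CL$ there,
by~\eqref{eq:product} and~\eqref{eq:crude}. Thus
\[
 \log|\cC\nu|\le\log(CL)-\log^+|r|\quad\text{on }\Gamma .
\]
The left side is subharmonic outside $\Gamma$, including at infinity. Fix a circle
$\Gamma'$ that surrounds $\Gamma$. The harmonic measure on $\Gamma$ seen from any point
of $\Gamma'$ is at least a constant times arc length. Hence $|\cC\nu|\le e^{-c_1L}$ on
$\Gamma'$. By Cauchy's formula, every polynomial $P$ satisfies
\begin{equation}\label{eq:poly}
 \Bigl|\int P\,d\nu\Bigr|\le Ce^{-c_1L}\max_{\Gamma'}|P| .
\end{equation}

Take $P=(s-s_j)^2p_j^{\lfloor c_2L\rfloor}$, with $c_2$ so small that the right side
of~\eqref{eq:poly} is at most $Ce^{-c_1L/2}$. This polynomial is nonnegative on $W$,
vanishes at $s_j$, and is exponentially small in $L$ on the rest of $\supp\mu$.
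Therefore $\int P\hx\le Ce^{-c_3L}$. Choose $\delta$ so that
$p_j^{\lfloor c_2L\rfloor}\ge e^{-c_3L/2}$ on $U_j$. Then
$\int_{U_j}(s-s_j)^2\hx\le Ce^{-c_3L/2}$.

Finally, $(1+|f|)\hx\le CL\hx+Ce^{-L}$, as one sees by separating the cases $f\ge-2L$
and $f<-2L$. The Cauchy--Schwarz inequality gives~\eqref{eq:conc}.
\end{proof}

We use Landau's lemma in the following form~\cite[\S3.9, Lemma~$\alpha$]{Tit}. Suppose
that $r$ is analytic and $|r|\le e^{N}|r(z_0)|$ for $|z-z_0|\le\delta'$, with $N>1$. Then
\begin{equation}\label{eq:landau}
 \Bigl|\frac{r'(z)}{r(z)}-\sum_{z'}\frac1{z-z'}\Bigr|\le\frac{CN}{\delta'}
 \qquad(|z-z_0|\le\delta'/4),
\end{equation}
where $z'$ runs over the zeros of $r$ within distance $\delta'/2$ of $z_0$.

\begin{lemma}[Charge of a line]\label{lem:charge}
There are integers $1\le k_j\le C$ such that $\rho(U_j)=-w_j/k_j+o(1)$.
\end{lemma}

\begin{proof}
Translate so that $s_j=0$.

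\emph{Step (a): Zeros near the line.}
The mass of $\hx$ in $U_j$ is $w_j+o(1)$. By~\eqref{eq:conc}, all but $o(1)$ of it lies
in $[-\sqrt\sigma,\sqrt\sigma]$. This interval therefore contains a point $z_0$ with
$f(z_0)\ge1$. By Lemma~\ref{lem:growth}, $|r|\le e^{CL}|r(z_0)|$ on a disc of fixed
radius $\delta'$ about $z_0$. Jensen's formula shows that $r$ has at most $CL$ zeros
within $\delta'/2$ of $z_0$. Since $\log(1/\sigma)=cL$, it also shows that $r$ has at
most a constant number $k_0$ of zeros within $2\sigma^{1/4}$ of $z_0$.

Among the radii $t=\sigma^{1/4}L^{-2i}$, $0\le i\le k_0$, there is thus one for which
$r$ has no zeros in $tL^{-2}<|z|\le t$. Note that $L\sigma/t\to0$. Let $z_1,\dots,z_k$
be the zeros in $|z|\le tL^{-2}$, with multiplicity, so that $k\le k_0$.
By~\eqref{eq:landau},
\begin{equation}\label{eq:rprime}
 r'(s)=\sum_{i=1}^k\frac{r(s)}{s-z_i}+O(L/t)\,r(s)\qquad(|s|\le t/2).
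\end{equation}

\emph{Step (b): Integration by parts.}
Let $\chi$ equal $1$ for $|s|\le t/4$, equal $0$ for $|s|\ge t/2$, and be linear in
between. Then $\int(s\chi)'\hx=w_j+o(1)$. We have
$\hx'=(\gamma r'+f\gamma'/\gamma+q'/q)\hx$ and $s\chi\mu=0$. Using~\eqref{eq:conc}
and~\eqref{eq:rprime},
\begin{equation}\label{eq:parts}
 -w_j+o(1)=\int s\chi\,\hx'\,ds
 =\sum_{i=1}^k\int s\chi\,\frac{r(s)}{s-z_i}\,d\nu+O(L\sigma/t).
\end{equation}

\emph{Step (c): Each zero contributes the same amount.}
Write $s=(s-z_i)+z_i$. Since $r(z_i)=0$, the $i$th integral in~\eqref{eq:parts} equals
\[
 \int\chi\,d\rho+z_i\Bigl(T(z_i)-\int\frac{1-\chi}{s-z_i}\,d\rho\Bigr).
\]
The first term is $\rho(U_j)+O(\sigma/t)$ by~\eqref{eq:conc}. The bracket is $O(L/t)$
by~\eqref{eq:product} and~\eqref{eq:crude}, and $|z_i|\le tL^{-2}$. Hence
$k\,\rho(U_j)=-w_j+o(1)$. This also forces $k\ge1$.
\end{proof}

\section{Failure of convergence}\label{sec:fail}

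We now prove the uniform lower bound. By Lemma~\ref{lem:charge}, the product
$r\,\cC\nu$ behaves like a function with a pole at each line. Convergence on a single
interval of the continuum would force the same product to tend to zero throughout the
upper half of $\cN$.

\begin{theorem}[Uniform error on the continuum]\label{thm:fail}
For every $W$ and $\kappa$ there is $c_*>0$ with the following property. For every
admissible instance, and every interval $J\subset W$ that contains no line and has
$\int_Jx_c\ge1/\kappa$,
\begin{equation}\label{eq:main}
 \norm{\hx-\mu}_{\rm w}+\norm{\hx-x_c}_{L^1(J)}\ \ge\ c_* .
\end{equation}
In particular, fix $\mu$ and take any sequence of admissible kernels, priors, data and
regularization parameters for which $\hx\to\mu$ weakly. Then
$\liminf\norm{\hx-x_c}_{L^1(J)}>0$ on every line-free interval $J$ with $\int_Jx_c>0$.
\end{theorem}

\begin{proof}
Suppose that both terms of~\eqref{eq:main} tend to zero along a sequence of instances
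and intervals. The results of Section~\ref{sec:bounds} then apply. Put $H:=r\,\cC\nu$
and $W':=W\setminus\bigcup_jU_j$. We show that $H$ is bounded in a Hardy space, that it
is small on a part of $J$, and that this contradicts Lemma~\ref{lem:charge}.

\emph{Step (a): Bounds independent of $L$.}
On $W'$ the measure $\rho$ has density $f(\hx-x_c)$. This is negative only if
$q<\hx<x_c$ or $x_c<\hx<q$. Its absolute value is at most $x_c\log^+(x_c/q)$ in the
first case and at most $q$ in the second. Thus $\rho^-(W')\le C$. Together
with~\eqref{eq:total} and Lemma~\ref{lem:charge}, this gives
$|\rho|(W')+\lambda\norm\hy^2\le C$, and so $|T|\le C$. Rewrite~\eqref{eq:product} as
\begin{equation}\label{eq:H}
 H(z)=\sum_j\frac1{z-s_j}\Bigl(\rho(U_j)+\int_{U_j}\frac{s-s_j}{z-s}\,d\rho\Bigr)
 +\int_{W'}\frac{d\rho}{z-s}+T(z).
\end{equation}
By~\eqref{eq:conc}, the measure $(s-s_j)\rho$ has total variation at most $\sigma$ on
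$U_j$.

Let $\cN^+$ be the upper half of $\cN$, and put $\widetilde H:=H\prod_j(z-s_j)$.
By~\eqref{eq:H}, $\widetilde H$ is a bounded analytic function plus a bounded number of
terms, each a bounded analytic function times the Cauchy transform of a nonnegative
measure of bounded mass. Such a transform maps $\cN^+$ into a half-plane. An analytic
function $F$ on the unit disc with $\Re F\ge0$ satisfies
$\norm F_{H^{1/2}}\le C|F(0)|$; see~\cite[Chapters~3--4]{Dur}. After a fixed conformal
map, $\widetilde H$ is therefore bounded in $H^{1/2}$. Let $\omega_z$ be the harmonic
measure of $\cN^+$ at $z$. Then
\begin{equation}\label{eq:jensen}
 \log|\widetilde H(z)|\le\int\log|\widetilde H|\,d\omega_z,
\end{equation}
and $\int\log^+|\widetilde H|\,d\omega_z$ is bounded for $z$ in any compact subset of
$\cN^+$.

\emph{Step (b): Small boundary values.}
The bounds $\int_Jx_c\ge1/\kappa$ and $\int x_c\log^+x_c\le\kappa$ give a constant
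$\eta>0$ for which the set
\[
 J_0:=\{s\in J:\ \eta\le x_c(s)\le1/\eta,\ \dist(s,\partial J)\ge\eta\}
\]
has measure at least $\eta$. Since $\norm{\hx-x_c}_{L^1(J)}\to0$, we have $|r|\le C$ on
$J_0$ outside a set of measure $o(1)$.

The restriction $\nu|_J$ tends to zero in total variation. By Kolmogorov's weak-type
inequality, the boundary values of $\cC(\nu|_J)$ tend to zero in measure. The remainder
$\nu-\nu|_J$ tends to zero in $\norm\cdot_{\rm w}$ and is supported at distance at least
$\eta$ from $J_0$. Its Cauchy transform therefore tends to zero uniformly on $J_0$.

It follows that $|\widetilde H|\le o(1)$ on a subset of $W$ of measure at least
$\eta/2$. On $W$ the measure $\omega_z$ is at least a constant times Lebesgue measure,
locally uniformly in $z$. By~\eqref{eq:jensen}, $\widetilde H\to0$ uniformly on compact
subsets of $\cN^+$, and the same then holds for $H$.

\emph{Step (c): The pole at a line.}
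Evaluate~\eqref{eq:H} at $z=s_1+\mathrm it$ for a fixed $t\in(0,\delta)$.
Lemma~\ref{lem:charge} and Step~(a) give
\[
 |H(s_1+\mathrm it)|\ge\frac{|\rho(U_1)|-\sigma/t}{t}-C\ge\frac ct-C-o(1),
\]
with $c$ and $C$ independent of $t$. For small $t$ this contradicts Step~(b).

The last assertion follows by enlarging $\kappa$ so that $\int_Jx_c\ge1/\kappa$.
\end{proof}

\begin{remark}[Grids and natural widths]
For fixed $\lambda>0$ and finitely many data, Riemann-sum discretizations of $\Psi$ are
uniformly strongly convex and converge locally uniformly. Their minimizers converge to
$\hy$, so the error appears on every sufficiently fine grid. This is compatible with the
regularization-path limit of~\cite{BBFH}, where the grid is fixed first.

Exact atoms are not essential. If $K''$ is bounded, replacing each line by a density of
the same weight and mean and of variance $O(\sqrt\lambda)$ changes the data by
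$O(\sqrt\lambda)$. Condition~(iv) allows such a change.
\end{remark}

\section{The limiting reconstruction}\label{sec:law}

The constant in Theorem~\ref{thm:fail} comes from a compactness argument. For a single
band, this section computes the error exactly. Lemma~\ref{lem:cert} reduces the task to
finding a nearly optimal primal--dual pair. Lemmas~\ref{lem:primal} and~\ref{lem:dual}
construct the pair, and Theorem~\ref{thm:law} states the result.

\paragraph{Standing setup.}
Fix a continuous prior $q>0$ and a spectrum~\eqref{eq:mu} whose lines lie in the
interior of $W$. Assume that $\supp x_c$ is an interval $E$, that $x_c$ is bounded and
$C^1$ in the interior of $E$, and that $x_c$ is at least a positive constant times a
power of $\dist(\cdot,\partial E)$. Constants may now depend on all these data. We treat
two models together, with $n\to\infty$.
\begin{itemize}[leftmargin=2.4em,itemsep=2pt]
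\item[(M)] \emph{Moments.} The data are the exact moments of degree at most $2n$, and
$\lambda=0$.
\item[(L)] \emph{Laplace transform.} The kernel is that of Example~\ref{ex:kernels}(a)
with $m=\infty$. We take $\lambda=\lambda_0R^{-4n}$, with $R$ and $\lambda_0$ defined
below, and assume $\norm{b-A\mu}=o(\sqrt\lambda)$.
\end{itemize}

\subsection{Amplitude and phase}

We first choose a coordinate $s=(\zeta+\zeta^{-1})/2$ in which $E=[-1,1]$. In model~(M)
an affine map suffices. Put $\Omega=\{1<|\zeta|\le\infty\}$ in that case.

In model~(L), the functions $A^*v$ are the real elements of the Hardy space $H^2$ of the
unit disc, and their norm is $\norm v$. Map the disc slit along $E$ conformally and
symmetrically onto an annulus $\Omega=\{1<|\zeta|<R\}$. By symmetry $s$ extends
analytically across the slit, so it is a conformal coordinate on the whole disc. Write
$\zeta=|\zeta|e^{\mathrm i\theta}$, and let $\fint$ denote the average in $\theta$. There
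is a smooth positive weight $\varrho$ such that each $g=A^*v$ satisfies
\begin{equation}\label{eq:hardy}
 \norm v^2=\fint_{|\zeta|=R}|g|^2\varrho,\qquad
 g=\sum_{k\ge0}g_k\frac{\zeta^k+\zeta^{-k}}2,\qquad |g_k|\le CR^{-k}\norm v .
\end{equation}
Every real polynomial in $s$ is of the form $A^*v$. In model~(M), all terms below that
refer to the circle $|\zeta|=R$ are to be omitted.

Let $\zeta_j\in\Omega$ be the real point that corresponds to $s_j$. Let $\cG_j$ be the
Green function of $\Omega$ with singularity $-\log|\zeta-\zeta_j|$, and put
\[
 h(\zeta):=2\zeta\,\partial_\zeta\sum_jw_j\cG_j(\zeta),\qquad
 X(\theta):=\pi x_c(\cos\theta)\,|\sin\theta| .
\]
The differential $h\,d\zeta/\zeta$ is meromorphic in $\Omega$, with simple poles of
residue $-w_j$ at the $\zeta_j$ and no others. The function $h$ is real on
$\partial\Omega$. By Hopf's lemma it is positive on $|\zeta|=1$ and negative on
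$|\zeta|=R$. With respect to $d\theta/2\pi$ on the unit circle, $X$ is the density of
the continuum and $h$ is the density of the balayage of the lines.

The function $aI_1(a)/I_0(a)$ increases from $0$ to $\infty$ and is asymptotic to $a$.
Define the \emph{amplitude} $a(\theta)>0$ by
\begin{equation}\label{eq:amp}
 X\,\frac{aI_1(a)}{I_0(a)}=\frac h2\qquad\text{on }|\zeta|=1 .
\end{equation}
Fix an even integer $d$ with $c\sin^d\theta\le X\le C$. Then $c\le Xa\le C$, and hence
$c\le a\le C\sin^{-d}\theta$.

\begin{lemma}[Szeg\H{o} function]\label{lem:G}
For a suitable $\lambda_0>0$ there is a function $G$, analytic in $\Omega$ and real on
the real axis, whose only zeros are simple zeros at the $\zeta_j$, such that
\begin{equation}\label{eq:G}
 |G|^2=a\ \text{ on }|\zeta|=1,\qquad
 \lambda_0\varrho\,|G|^4=2|h|\ \text{ on }|\zeta|=R .
\end{equation}
It is continuous on $\overline\Omega\setminus\{\pm1\}$ and satisfies
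$|G|\le C|1-\zeta^{-2}|^{-d/2}$. The function $1/G$ is bounded near $\partial\Omega$.
\end{lemma}

\begin{proof}
Let $V$ be the Poisson integral of the boundary values that~\eqref{eq:G} prescribes for
$\log|G|$, and set $\log|G|=V-\sum_j\cG_j$. In model~(M) the domain is simply connected,
so this defines $G$ up to a unimodular constant. In model~(L), changing $\lambda_0$ adds
an arbitrary multiple of $\log|\zeta|$ to $V$. Choose $\lambda_0$ so that the period of
the conjugate function around the annulus lies in $2\pi\mathbb Z$. Symmetry allows the
constant to be chosen so that $G$ is real on the real axis. The boundary data are $C^1$
away from $\pm1$, which gives continuity. The two bounds follow by taking Poisson
integrals of the bounds on $\log a$.
\end{proof}

Let $\mathsf g(s_0,\sigma^2)$ denote the Gaussian density with mean $s_0$ and variance
$\sigma^2$. The candidate limit is
\begin{equation}\label{eq:star}
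 x_n^\star:=x_c\,\frac{e^{-\Re\Phi}}{I_0(a)}+\sum_jw_j\,\mathsf g(s_j,\sigma_j^2),
 \qquad \Phi:=\zeta^{2n}G^2,\qquad
 \sigma_j:=\frac{|\zeta_j|^{-n}}{|(dG/ds)(s_j)|}.
\end{equation}
On the band, $\Re\Phi=a\cos(2n\theta+2\arg G)$.

\subsection{A nearly optimal pair}

For a density $x$, put $\norm v_x:=\int_E|A^*v|\,x\,ds+\sqrt\lambda\norm v$.

\begin{lemma}[Certificate]\label{lem:cert}
Let $D(x\|q)<\infty$, let $\tilde y\in\cY$, and put $\tilde x=qe^{A^*\tilde y}$. Suppose
that $|\ip{Ax-b+\lambda\tilde y,v}|\le\eta\norm v_x$ for all $v\in\cY$, where
$\eta\le\frac12$. Then
\[
 D(x\|\hx)\le3D(x\|\tilde x)+4\eta\int_Wx+\eta^2 .
\]
\end{lemma}

\begin{proof}
Put $v=\hy-\tilde y$. Strong convexity gives
$\Psi(\hy)+\frac\lambda2\norm v^2\le\Psi(\tilde y)$. By~\eqref{eq:expand}, this implies
\[
 D(x\|\hx)+\lambda\norm v^2\le D(x\|\tilde x)+\eta\norm v_x .
\]
The inequality $|u|\le e^u-u$ gives $\int x|\log(x'/x)|\le D(x\|x')+\int x$ for every
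positive density $x'$. Therefore $\int|A^*v|\,x\le D(x\|\hx)+D(x\|\tilde x)+2\int x$.
Insert this and $\eta\sqrt\lambda\norm v\le\lambda\norm v^2+\eta^2/4$, and rearrange.
\end{proof}

The amplitude is unbounded at the ends of the band. We damp it there with
\[
 M(\zeta):=\Bigl(\frac{1-\zeta^{-2}}{1+\epsilon-\zeta^{-2}}\Bigr)^{2d},\qquad
 0<\epsilon<1 .
\]
For $|\zeta|\ge1$ we have $\Re\,(1-\zeta^{-2})^{-1}\ge\frac12$, so
$|M|\le(1+\epsilon/2)^{-2d}<1$. As $\epsilon\to0$, $M\to1$ uniformly away from $\pm1$.
The symbols $O$ and $o$ refer to $n\to\infty$ with $\epsilon$ fixed. Call a nonnegative
quantity \emph{negligible} if its upper limit as $n\to\infty$ tends to zero with
$\epsilon$.

On the unit circle, define a profile with a fast phase $\phi$ by
\[
 \Pi(\theta,\phi):=1-|M|+|M|\,
 \frac{\exp\bigl(-a\cos(\phi+\arg(G^2/M))\bigr)}{I_0(a)} .
\]
Then $\Pi\ge1-\max|M|>0$. Since $e^a/I_0(a)\le C(1+a)$, we also have $X\Pi\le C$,
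uniformly in $\epsilon$. The Fourier expansion
$e^{-a\cos t}=I_0(a)-2I_1(a)\cos t+\cdots$ and the amplitude equation~\eqref{eq:amp}
give
\begin{equation}\label{eq:harm}
 X\Pi=X-h\Re\frac{M}{e^{\mathrm i\phi}G^2}+Y(\theta,\phi)\sin^d\theta,
\end{equation}
where $Y$ has no Fourier modes of order $0$ or $\pm1$ in $\phi$. The last term is at
most $C|M|$ in absolute value. Hence $Y$ extends continuously to the torus, with value
zero where $\sin\theta=0$.

\begin{lemma}[Primal approximation]\label{lem:primal}
For each $\epsilon$ and all large $n$ there is a density $x$ with these properties.
\begin{enumerate}[(i),itemsep=2pt]
\item On $E$, $x=(1+o(1))\,x_c\,\Pi(\theta,2n\theta)$ uniformly.
\item Off $E$, $x$ is a sum of Gaussians restricted to the intervals $|s-s_j|\le1/n$.
They have weights $w_j+o(1)$, means $s_j+o(\sigma_j)$ and variances
$(1+o(1))M(\zeta_j)\sigma_j^2$.
\item Uniformly in $v\in\cY$, with $g=A^*v$,
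\begin{equation}\label{eq:misfit}
 \ip{A(x-\mu),v}=\frac\lambda2\fint_{|\zeta|=R}gM\overline\Phi\varrho+o(1)\norm v_x .
\end{equation}
\end{enumerate}
Moreover, $\norm{x-x_n^\star}_{L^1(W)}$ is negligible.
\end{lemma}

\begin{proof}
\emph{Step (a): The band.}
Let $Y_n$ be the Fej\'er mean of $Y$ of order $\lfloor\sqrt n\rfloor$ in both variables.
Then $Y_n\to Y$ uniformly. Define $x$ on $E$ by
\begin{equation}\label{eq:band}
 \pi x(\cos\theta)|\sin\theta|:=X-h\Re(M/\Phi)+Y_n(\theta,2n\theta)\sin^d\theta .
\end{equation}
The right side is even in $\theta$. Property~(i) follows from~\eqref{eq:harm} and the
lower bounds on $X$ and $\Pi$. For large $n$, the last term of~\eqref{eq:band} is
bounded and contains only frequencies of absolute value at least $3n$. Its integral
against $g$ is zero in model~(M). In model~(L) it is
$O(R^{-3n}\norm v)=o(\sqrt\lambda\norm v)$, by~\eqref{eq:hardy}.

\emph{Step (b): The first harmonic.}
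Let $\Lambda_j(g)$ be minus the residue of $g\,(M/\Phi)\,h\,d\zeta/\zeta$ at $\zeta_j$.
The residue theorem gives
\begin{equation}\label{eq:residue}
 \sum_j\Lambda_j(g)-\fint_{|\zeta|=1}gh\Re\frac M\Phi
 =\fint_{|\zeta|=R}g\,\frac M\Phi\,|h|
 =\frac\lambda2\fint_{|\zeta|=R}gM\overline\Phi\varrho .
\end{equation}
The real part may be inserted by conjugation symmetry. The second equality holds
because~\eqref{eq:G} says $\lambda\varrho|\Phi|^2=2|h|$. In model~(M) there is no residue
at infinity, since $g/\Phi$ is bounded there.

Near $s_j$, the function $\Phi$ has leading term $(s-s_j)^2/\sigma_j^2$. Each derivative
of $\zeta^{-2n}$ contributes a factor $O(n)$. Therefore
\[
 \Lambda_j(g)=w_jM(\zeta_j)\,\sigma_j^2
 \Bigl(\tfrac12g''(s_j)+O(n)\,g'(s_j)+O(n^2)\,g(s_j)\Bigr),
\]
with real coefficients that do not depend on $g$.

\emph{Step (c): The lines.}
Choose the weighted Gaussian whose integral against every quadratic polynomial $P$ is
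$w_jP(s_j)+\Lambda_j(P)$. Since $\sigma_j$ is exponentially small, this Gaussian exists
and has the parameters listed in~(ii). Let $x$ equal it for $|s-s_j|\le1/n$, and let
$x=0$ on the rest of $W\setminus E$.

Let $m_j$ be the maximum of $|g|$ on the complex disc $|s-s_j|\le2/n$, and let $P$ be
the quadratic Taylor polynomial of $g$ at $s_j$. By Cauchy's estimates,
$Cn^3|s-s_j|^3m_j$ bounds $|g-P|$ where $|s-s_j|\le1/n$ and bounds $|P|$ elsewhere.
Hence
\begin{equation}\label{eq:taylor}
 \int_{|s-s_j|\le1/n}g\,x\,ds=w_jg(s_j)+\Lambda_j(g)+O(n^3\sigma_j^3m_j).
\end{equation}

To bound $m_j$, split the Chebyshev series of $g$ at degree $2n$. In model~(M) there is
no tail. In model~(L), \eqref{eq:hardy} shows that the tail is $O(\sqrt\lambda\norm v)$
on $E$ and $O(|\zeta_j|^{2n}\sqrt\lambda\norm v)$ on the disc. By Bernstein's
inequality, the head is at least half its maximum modulus on an arc of length $1/(2n)$.
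On that arc $\int\sin^d\theta\,d\theta\ge cn^{-d-1}$. By~(i), the head is therefore
$O(n^{d+1}\norm v_x)$ on $E$. The maximum principle, applied to $\zeta^{-2n}$ times the
head, now gives
\[
 m_j=O\bigl(n^{d+1}|\zeta_j|^{2n}\norm v_x\bigr).
\]
As $\sigma_j^3=O(|\zeta_j|^{-3n})$, the error in~\eqref{eq:taylor} is $o(1)\norm v_x$.
Combining~\eqref{eq:band}, \eqref{eq:residue} and~\eqref{eq:taylor} proves~(iii).

The final claim follows from (i) and (ii), since $X\Pi\le C$ and $M\to1$ uniformly away
from $\pm1$.
\end{proof}

\begin{lemma}[Dual approximation]\label{lem:dual}
Let $x$ be as in Lemma~\ref{lem:primal}. There is a function $\tilde f=A^*\tilde y$ for
which
\[
 D(x\|qe^{\tilde f})\qquad\text{and}\qquad
 \sqrt\lambda\,\max_{|\zeta|=R}\bigl|\tilde f+\tfrac12\overline M\Phi\bigr|
\]
are both negligible.
\end{lemma}

\begin{proof}
\emph{Step (a): Construction.}
The function $GM$ is analytic in $\Omega$ and continuous on $\overline\Omega$. Choose a
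real Laurent polynomial $S$ with $|S-GM|\le\epsilon$ on $\overline\Omega$ and
$S(\zeta_j)=0$ for all $j$. To obtain it, take a Fej\'er mean of the Laurent series and
subtract a small interpolating polynomial in $1/\zeta$. In model~(M), $S$ is a
polynomial in $1/\zeta$. As $\epsilon\to0$, $S\to G$ uniformly away from $\pm1$. On the
unit circle, $|S|^2\le Ca$.

Since $x_c$ is bounded and is continuous inside $E$, there is a real polynomial $u(s)$
such that
\begin{equation}\label{eq:slow}
 \bar x:=q\,e^{u-|S|^2}I_0(|S|^2)\quad\text{satisfies}\quad
 \int_E\Bigl(x_c\log\frac{x_c}{\bar x}-x_c+\bar x\Bigr)ds\le\epsilon .
\end{equation}
Put $\tilde\sigma_j:=|\zeta_j|^{-n}/|(dS/ds)(s_j)|$, which is finite for small
$\epsilon$. Define $\tau_j=O(n)$ by
$q(s_j)e^{u(s_j)+\tau_j}=w_j/(\sqrt{2\pi}\,\tilde\sigma_j)$. With $p_j$ as in
Section~\ref{sec:bounds}, set
\[
 Q:=\tfrac12\bigl(\zeta^nS(\zeta)+\zeta^{-n}S(1/\zeta)\bigr),\qquad
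 \tilde f:=u-2Q^2+\sum_j\tau_j\,p_j^{\lfloor\sqrt n\rfloor}.
\]
Both are real polynomials in $s$. In model~(M), $\deg\tilde f\le2n$ for large $n$. So
$\tilde f=A^*\tilde y$ in both models.

On $|\zeta|=R$ we have $\tilde f=-\frac12\zeta^{2n}S^2+O(e^{C\sqrt n})$. Since
$\sqrt\lambda R^{2n}=\sqrt{\lambda_0}$, the second quantity in the statement is
negligible.

\emph{Step (b): The divergence on the band.}
On $E$, uniformly, $\tilde f=u-|S|^2-\Re(e^{2\mathrm in\theta}S^2)+o(1)$. As
$n\to\infty$, the integral of a bounded continuous function of $(\theta,2n\theta)$,
periodic in the second variable, tends to the integral of its average over that
variable. Use Lemma~\ref{lem:primal}(i) and~\eqref{eq:harm}. The contribution of $E$ to
$D(x\|qe^{\tilde f})$ tends to the integral in~\eqref{eq:slow} plus
\[
 \fint_{|\zeta|=1}\Bigl[\frac X{2\pi}\int_0^{2\pi}\Pi\log\Pi\,d\phi
 +X\log I_0(|S|^2)-\frac h2\Re\frac{MS^2}{G^2}\Bigr].
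\]
The bracket is bounded uniformly in $\epsilon$, because $Xa\le C$. As $\epsilon\to0$ it
tends pointwise to
\[
 X\Bigl(\frac{aI_1(a)}{I_0(a)}-\log I_0(a)\Bigr)+X\log I_0(a)-\frac h2,
\]
which is zero by~\eqref{eq:amp}. The contribution of $E$ is therefore negligible.

\emph{Step (c): The divergence off the band.}
On $W\setminus E$ we have $2Q=\zeta^nS(\zeta)+O(|\zeta|^{-n})$. Choose small disjoint
closed intervals around the lines, disjoint from $E$, in which $S$ has no further zeros.
Outside these intervals and off $E$, $\tilde f$ is bounded above uniformly in $n$ and
tends to $-\infty$ almost everywhere. Inside them, where $|s-s_j|\ge1/n$, we have
$Q^2\ge e^{cn}$ for large $n$. On both sets $x=0$ and $\int qe^{\tilde f}\to0$.

For $|s-s_j|\le1/n$, put $s=s_j+\tilde\sigma_jt$. There $|\zeta/\zeta_j|^n$ is bounded
above and below. So $2Q^2\to t^2/2$ for each $t$, and $ct^2-1\le2Q^2\le Ct^2+1$. Also
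$0\le\tau_j(1-p_j^{\lfloor\sqrt n\rfloor})\le o(1)\,t^2$. By dominated convergence and
Lemma~\ref{lem:primal}(ii), the contribution of this interval tends to $w_j$ times the
relative entropy between two centered Gaussians with variance ratio
$M(\zeta_j)\sigma_j^2/\tilde\sigma_j^2$. This ratio does not depend on $n$, and it tends
to $1$ as $\epsilon\to0$.
\end{proof}

\subsection{The limit}

\begin{theorem}[Balayage law]\label{thm:law}
In models \textup{(M)} and \textup{(L)}, for every continuous prior $q>0$,
\[
 \Bigl\|\,\hx-x_c\,\frac{e^{-a\cos(2n\theta+2\arg G)}}{I_0(a)}
 -\sum_jw_j\,\mathsf g(s_j,\sigma_j^2)\Bigr\|_{L^1(W)}\longrightarrow0 .
\]
The quantities $a$, $G$ and $\sigma_j$ are given by \eqref{eq:amp}, \eqref{eq:G} and
\eqref{eq:star}, and none of them depends on $q$. Consequently, for every interval
$J\subset E$ of positive length,
\begin{equation}\label{eq:error}
 \lim_{n\to\infty}\norm{\hx-x_c}_{L^1(J)}
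 =\int_J\frac{x_c}{2\pi}\int_0^{2\pi}\Bigl|\frac{e^{-a\cos\phi}}{I_0(a)}-1\Bigr|
 \,d\phi\,ds>0 .
\end{equation}
\end{theorem}

\begin{proof}
Take $x$ and $\tilde y$ from Lemmas~\ref{lem:primal} and~\ref{lem:dual}.
By~\eqref{eq:misfit}, \eqref{eq:hardy} and the assumption on the noise,
\[
 \ip{Ax-b+\lambda\tilde y,v}
 =\lambda\fint_{|\zeta|=R}g\,\overline{\bigl(\tilde f+\tfrac12\overline M\Phi\bigr)}\,
 \varrho+o(1)\norm v_x .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:dual}, the hypothesis of
Lemma~\ref{lem:cert} holds with a negligible $\eta$. Thus $D(x\|\hx)$ is negligible.
Since $\int(\sqrt x-\sqrt\hx)^2\le D(x\|\hx)$ and $\int x\le C$, so is
$\norm{x-\hx}_{L^1}$. By Lemma~\ref{lem:primal}, so is $\norm{\hx-x_n^\star}_{L^1}$.
This last quantity does not involve $\epsilon$, so it tends to zero. Averaging over the
fast phase gives~\eqref{eq:error}.
\end{proof}

\begin{remark}[Size of the artifacts]
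Averaged over one oscillation of the limiting profile, the symmetrized divergence
$(x_n^\star-x_c)\log(x_n^\star/x_c)$ has density $x_c\,aI_1(a)/I_0(a)$.
Equation~\eqref{eq:amp} says that this is half the balayage of the lines. In model~(M)
this is~\eqref{eq:intro}, and the total over the band is $\frac12\sum_jw_j$, wherever
the lines are.

Since $aI_1(a)/I_0(a)\le a^2/2$, model~(M) has $\int a^2x_c\ge\sum_jw_j$. A line with one
percent of the weight of the continuum thus gives a root-mean-square amplitude of at
least $0.1$. Where the continuum is weak compared with the balayage, $a$ is large and
the continuum is rendered as a row of separate narrow peaks.

In model~(L) the band holds asymptotically $\log(1/\lambda)/(4\log R)$ oscillations. The
$j$th line has width of exact order $\lambda^{V_j/4}$, where
$V_j=\log|\zeta_j|/\log R\in(0,1)$.
\end{remark}

\section{A convergent modification}\label{sec:cap}

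The oscillations arise because the entropy of a line is infinite. Bounding the dual
function above gives concentrated mass a finite price. Entropies with this feature, and
the singular parts of their minimizers, appear in~\cite{BL93,GG}. The next result shows
that the bound restores convergence without knowledge of the number or the positions of
the lines.

\begin{proposition}[Convergence under a dual cap]\label{prop:cap}
Suppose that the range of $A^*$ is dense in $C(W)$, as it is in model~\textup{(L)}. Let
$\mu=x_c\,ds+\mu_{\rm s}$ be any finite nonnegative measure, with $\mu_{\rm s}$ singular
and $x_c\le qe^\Lambda$ for some $\Lambda\ge0$. For $\lambda>0$, let $\check y$ minimize
$\Psi$ subject to $A^*y\le\Lambda$ on $W$. If $\lambda\to0$ and
$\norm{b-A\mu}=o(\sqrt\lambda)$, then $qe^{A^*\check y}\to x_c$ in $L^1(W)$.
\end{proposition}

\begin{proof}
Write $f=A^*y$. Up to a term independent of $y$, $\Psi(y)$ equals
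\begin{equation}\label{eq:cap}
 D(x_c\|qe^f)+\int(\Lambda-f)\,d\mu_{\rm s}+\frac1{2\lambda}\norm{A\mu-b+\lambda y}^2 .
\end{equation}
All three terms are nonnegative on the feasible set. Fix $\eta\in(0,1)$. Consider the
function equal to $\Lambda$ on a Lebesgue null set that carries $\mu_{\rm s}$, and equal
to $\log\max(x_c/q,\eta)$ elsewhere. With respect to $ds+\mu_{\rm s}$, it is a bounded
almost-everywhere limit of continuous functions strictly below $\Lambda$. By density, it
is also such a limit of feasible functions $A^*y$.

Some fixed feasible $y$ therefore makes the sum of the first two terms
of~\eqref{eq:cap} at most $2\eta\int q$. For this $y$ the third term tends to zero. Hence
$\limsup D(x_c\|qe^{A^*\check y})\le2\eta\int q$. As $\eta$ is arbitrary, the divergence
tends to zero, and $L^1$ convergence follows.
\end{proof}

\begin{remark}[Scope]
Theorem~\ref{thm:fail} requires the lines to be isolated, and says nothing about a line
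inside the continuum. Theorem~\ref{thm:law} gives the exact profile for one band, for
even degrees in model~(M) and along a geometric sequence of parameters in model~(L). For
the other admissible instances we have proved only the lower bound~\eqref{eq:main}.
\end{remark}

\end{document}
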